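# A Fractal Energy–Delay Law for Scheduling over Gilbert–Elliott Channels with ACK/NACK Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—A transmitter serves a queue over a Gilbert–Elliott channel that it observes only through ACKs and NACKs. We ask how large the mean delay must be if its average energy is within $\delta$ of the minimum needed for stability. Arrivals are i.i.d. and bounded, the transmission cost is convex, and both channel states have success probabilities strictly between 0 and 1. In two regimes we prove that, for Lebesgue-almost every arrival rate, the answer is $\delta^{-d/(1+d)+o(1)}$. At loads above an explicit level at which idling no longer pays, $d$ is the dimension of the stationary law of the belief state. At low loads the scheduler backs off, and so controls its own observations. There $d=H/\chi$, where $H$ is the entropy rate of the feedback and $\chi$ is the rate at which the belief forgets its past, both under an energy-optimal threshold rule. This second result assumes positive correlation, a sufficiently informative NACK, and either one packet per slot or a sufficiently steep cost. Under these assumptions the two results cover almost every stabilizable load. Every exponent in $(0,1/2)$ occurs for some channel.

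**Index Terms**—Energy–delay tradeoff, Gilbert–Elliott channel, partially observable Markov decision process, Blackwell measure, Lyapunov exponent.

## I. Introduction

Millimeter-wave links lose packets in bursts, and tracking their state with pilots is expensive. A transmitter that relies on acknowledgements can still save energy by sending more when recent feedback is favourable and less when it is not. Packets pay for this saving by waiting. Dutta, Saha, Singh and Shroff [1] posed the problem as a partially observable Markov decision process (POMDP) whose cost is the queue length plus $\kappa$ times the energy. They studied the shape of optimal policies and evaluated their performance numerically. This leaves open the basic quantitative question of how much delay a given energy saving requires.

When the channel state is observed, the answer is classical. With a strictly convex power–rate function, operating within $\delta$ of the minimum energy forces a delay of order at least $\delta^{-1/2}$, and this is achievable up to a logarithmic factor [2], [3]. With finitely many rates and fading states, the orders $\log(1/\delta)$ and $1/\delta$ appear instead [3], [4].

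We show that a hidden channel with just two states produces a continuum of laws. We use the queue, actions and feedback of [1]. In [1] a transmission succeeds exactly when the state is good. We take the general Gilbert–Elliott channel [5], [6], in which a good slot occasionally fails and a bad slot occasionally succeeds. Three difficulties arise.

- The law of the belief can be singular, so the minimum energy has no useful second derivative in the load.
- The excess energy at mean backlog $B$ can be far below $B^{-2}$. An argument that loses a constant per window of $B^2$ slots is therefore too coarse.
- An idle slot gives no feedback. Moving a transmission threshold changes the very measure whose behaviour at that threshold must be estimated.

### A. Contributions

- Section III reduces the tradeoff to the frequency of near-ties between actions in a problem without a queue. The lower bound holds for all randomized, history-dependent policies. The matching policy switches between two belief-based rules at a single queue level.
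- Section IV treats high loads, under an explicit condition on the cost (Theorem 1). For either sign of channel correlation, the delay exponent is $d/(1+d)$ at almost every such load, where $d$ is the dimension of the Blackwell measure. When the two belief updates are separated, a dense set of loads has exponent 1, so "almost every" cannot be dropped.
- Section V treats backoff under Assumption 3. The exponent is $H/(H+\chi)$ at almost every load (Theorem 2 and Corollary 2). For the error-free channel of [1], with positive correlation and one packet per slot, the delay is instead $O(\log(1/\delta))$ outside a countable set of loads (Proposition 3). Thus arbitrarily small error probabilities in both states turn a logarithm into a power.

### B. Related Literature

The closest results are those of Berry and Gallager [2], Neely [3], and Vineeth and Mukherji [4], all for observed channels. The idea of pushing the queue towards a target level from both sides comes from [2], [3]. Zhao *et al.* [7] compute tradeoff curves for observed channels by linear programming.

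For hidden channels, earlier work concerns mainly the structure of policies, in file transfer [8], throughput maximization [9], [10], age minimization [11], and queueing [1]. Our threshold argument adapts the convexity reasoning of [9]. A condition of the form (12) below was used in [10] to analyze myopic sensing. We use the model of [1] but none of its theorems. We know of no earlier determination of an energy–delay exponent for a hidden Markov channel.

The stationary law of the belief was introduced by Blackwell [12]. Its singularity and absolute continuity are studied in [13], [14], and the existence of its dimension follows from Feng and Hu [15]. The principle that mass near a decision boundary sets a rate is familiar from margin conditions in statistics [16] and from online resource allocation [17]. Lemma 5 follows the bounded-variation method of [18], [19].

*Notation:* $x^+=\max(x,0)$, and $H_2$ is the binary entropy in nats. The total variation and oscillation of $f$ are $\operatorname{Var}f$ and $\operatorname{osc}f$. For an interval $X$, $3X$ is the concentric interval of triple length. Constants $C<\infty$ and $\vartheta<1$ may change from line to line. They never depend on time or on the scales $\Delta$ and $\delta$.

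## II. Problem Formulation

### A. System Model

The channel state $s_t\in\{0,1\}$ is a Markov chain with transition probabilities $p=p_{01}$ and $r=p_{11}$. Put $\rho=r-p$, and let $\mu=p/(1-\rho)$ be the stationary probability of state 1. Given the states, the outcomes $Y_t\in\{0,1\}$ are independent, with $\mathbb P(Y_t=1\mid s_t=i)=\alpha_i$.

In slot $t$ the transmitter chooses $u_t\in\{0,\dots,M\}$ and spends energy $c(u_t)$. It observes $Y_t$ if and only if $u_t\ge1$. The offered service is $D_t=u_tY_t$, and

$$Q_{t+1}=(Q_t-D_t)^++A_t,\qquad Q_0=0 .$$

As in [1], $u_t$ may exceed $Q_t$.

**Assumption 1.** We have $p,r\in(0,1)$ and $p\neq r$. The cost satisfies $c(0)=0$, and its increments $c_j=c(j)-c(j-1)$ satisfy $0<c_1\le\dots\le c_M$. The arrivals $A_t\in\{0,\dots,M_a\}$ are i.i.d., non-constant and independent of the channel, with mean $\lambda$.

**Assumption 2.** $0<\alpha_0<\alpha_1<1$.

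Both assumptions are in force unless stated otherwise. The channel of [1] is the boundary case $\alpha_0=0$, $\alpha_1=1$.

Let $\bar Q$ and $\bar c$ be the upper limits of $\frac1n\sum_{t<n}\mathbb EQ_t$ and $\frac1n\sum_{t<n}\mathbb Ec(u_t)$. A policy is *stable* if $\bar Q<\infty$. With infima over all causal policies, define

$$c^\star=\inf\{\bar c:\bar Q<\infty\},\qquad B(\delta)=\inf\{\bar Q:\bar c\le c^\star+\delta\},$$

$$\zeta(\kappa)=\inf\ \limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E[Q_t+\kappa c(u_t)] .$$

By Little's law, $B(\delta)/\lambda$ measures the least mean delay. The function $\zeta$ is the objective of [1]. The law we shall prove is

$$B(\delta)=\delta^{-\frac d{1+d}+o(1)}\quad(\delta\to0),\qquad \zeta(\kappa)=\kappa c^\star+\kappa^{\frac d{1+2d}+o(1)}\quad(\kappa\to\infty).\tag{1}$$

Our exceptional sets of loads will not depend on the shape of the arrival distribution.

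### B. POMDP Formulation

The belief $b_t$ is the conditional probability that $s_t=1$. It lives in the closed interval $I$ with endpoints $p$ and $r$, and we take $b_0\in I$. An attempt succeeds with probability $\sigma(b)=\alpha_0+(\alpha_1-\alpha_0)b$. Write $\bar\sigma=\sigma(\mu)$, and let $\sigma_{\min},\sigma_{\max}$ be the extremes of $\sigma$ on $I$. The largest possible throughput is $M\bar\sigma$.

Let the feedback symbol $a_t$ be $Y_t$ after an attempt and $*$ after an idle slot. Then $b_{t+1}=F_{a_t}(b_t)$, where $F_*=\mathcal T$, $F_y=\mathcal T\circ U_y$, and

$$\mathcal T(b)=p+\rho b,\qquad U_1(b)=\frac{\alpha_1b}{\sigma(b)},\qquad U_0(b)=\frac{(1-\alpha_1)b}{1-\sigma(b)} .$$

Put $\pi_1=\sigma$, $\pi_0=1-\sigma$ and $\pi_*=1$. The transition operators are $P_0f=f\circ\mathcal T$ and $P_uf=\sum_{y=0,1}\pi_y\,f\circ F_y$ for $u\ge1$. The functions $\pi_y$ and $\pi_yF_y$ are affine, and $\sum_y\pi_yF_y=\mathcal T$. Hence, for convex $f$,

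$$P_0f\text{ and }P_1f\text{ are convex},\qquad P_1f\ge P_0f.\tag{2}$$

In the coordinate $x=\log\frac b{1-b}$, the map $F_a$ becomes $x\mapsto\phi(x+z_a)$. Here $z_0<z_*=0<z_1$ are log-likelihood ratios, and

$$\phi(x)=\log\frac{p+re^x}{1-p+(1-r)e^x},\qquad 0<|\phi'|\le\tau:=\frac{|\rho|}{\big(\sqrt{p(1-r)}+\sqrt{r(1-p)}\big)^2}<1 .$$

For a word $w=a_0\cdots a_{n-1}$, let $F_w=F_{a_{n-1}}\circ\dots\circ F_{a_0}$. Let $\pi_w(b)=\prod_i\pi_{a_i}(b_i)$, where $b_0=b$ and $b_{i+1}=F_{a_i}(b_i)$. Put $\bar\pi_w=\max_I\pi_w$, and let $R_w$ be the length of $F_w(I)$. Two orbits driven by the same word approach each other geometrically, and $\log\pi_a$ and $\log|F_a'|$ are Lipschitz on $I$. Therefore, for some $\tau_0>0$ and all $w$ and $b\in I$,

$$\frac{R_w}C\le|F_w'(b)|\le CR_w,\qquad \pi_w(b)\ge\frac{\bar\pi_w}C,\qquad \frac{\tau_0^{\,n}}C\le R_w\le C\tau^n.\tag{3}$$

In statements that do not involve the queue, a *policy* may start from any belief in $I$. It may also use any side information independent of the channel, such as the entire arrival sequence.

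## III. Reduction to Near-Ties

This section does not use Assumption 2. A *certificate* consists of a price $\eta\ge0$, a number $g$, and a bounded function $h$ on $I$ such that the *gap*

$$G(b,u)=g+h(b)-\eta u\sigma(b)+c(u)-P_uh(b)$$

satisfies $\min_uG(b,u)=0$ for all $b$. This is the average-reward optimality equation of a transmitter that has unlimited data and earns $\eta$ per delivery. With $G_t=G(b_t,u_t)$, telescoping gives, uniformly over policies,

$$\mathbb E\sum_{t<n}\big(\eta D_t-c(u_t)\big)=ng-\mathbb E\sum_{t<n}G_t+O(1).\tag{4}$$

A policy is *$\Delta$-greedy* if it only takes actions with gap at most $\Delta$. The *near-tie set* $N_\Delta$ consists of the beliefs at which two or more actions have gap at most $\Delta$.

A *rule* is a stationary, possibly randomized, policy that depends only on the belief. It has *rate* $\ell$ and *bias at most* $L$ if some function $v$ with $|v|\le L$ satisfies

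$$\ell+v(b)=\mathbb E[D_t+v(b_{t+1})\mid b_t=b]\quad\text{for all }b\in I.$$

**Definition 1.** A certificate has *order* $d>0$ at $\lambda$ if the following hold for every $\varepsilon>0$ and all sufficiently small $\Delta$, with $L=\lceil\Delta^{-\varepsilon}\rceil$.

- (R1) Every $\Delta$-greedy policy has $\mathbb P(b_L\in N_\Delta)\le\Delta^{d-\varepsilon}$.
- (R2) There are two $\Delta$-greedy rules with bias at most $L$ whose rates $\ell^\pm$ satisfy $\Delta^{d+\varepsilon}\le\pm(\ell^\pm-\lambda)\le\Delta^{d-\varepsilon}$.

**Proposition 1.** *If a certificate has order $d$ at $\lambda$, then $c^\star=\eta\lambda-g$ and (1) holds.*

The idea is as follows. Keeping the backlog near $B$ requires rate changes of size $1/B$. Reversing the decisions with gap below $\Delta$ changes the rate by about $\Delta^d$ and costs about $\Delta^{1+d}$. The proof uses three lemmas.

**Lemma 1.** *Let $W_t=(D_t-Q_t)^+$ be the wasted service. Every stable policy satisfies*

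$$\frac1n\mathbb E\sum_{t<n}c(u_t)=\eta\lambda-g+\frac1n\mathbb E\sum_{t<n}(G_t+\eta W_t)+o(1).$$

*Proof:* We have $\sum_{t<n}D_t=\sum_{t<n}(A_t+W_t)-Q_n$. Since $\mathbb EQ_{n-j}\ge\mathbb EQ_n-jM_a$, stability forces $\mathbb EQ_n=O(\sqrt n)$. Now apply (4). ∎

**Lemma 2.** *Let $\Delta>0$, and let $L\ge M$ be an integer. Suppose that some $\Delta$-greedy rule has rate $\ell$ and bias at most $L$, and that every $\Delta$-greedy policy has $\mathbb P(b_L\in N_\Delta)\le\omega$. Then every policy satisfies*

$$\Big|\mathbb E\sum_{t<n}D_t-n\ell\Big|\le5L^2+3L\omega n+\frac{6L^2}\Delta\,\mathbb E\sum_{t<n}G_t.\tag{5}$$

*Moreover, let $(x,y)$ be a limit point of the expected time-average queue length and energy of a stable policy. Then, for all $n\ge1$,*

$$\frac{\sqrt n}{C_A}\le x+5L^2+\big(3L\omega+|\ell-\lambda|\big)n+\frac{6L^2n}\Delta\,(y-\eta\lambda+g),\tag{6}$$

*where $C_A$ depends only on the arrival distribution.*

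*Proof:* Let $v$ be the bias function of the rule. Given the past and $u_t$, the mean of $D_t+v(b_{t+1})-v(b_t)-\ell$ is at most $3L$ in absolute value. It vanishes if $G_t\le\Delta$ and $b_t\notin N_\Delta$, because the policy and the rule then take the same action.

For $t\ge L$, condition on the past at time $t-L$. Modify the policy so that it uses zero-gap actions from the first later moment at which it would exceed gap $\Delta$. The modified policy is $\Delta$-greedy, so

$$\mathbb P(b_t\in N_\Delta)\le\omega+\sum_{j=t-L}^{t-1}\mathbb P(G_j>\Delta).$$

By Markov's inequality, the expected number of slots $t<n$ with $G_t>\Delta$ or $b_t\in N_\Delta$ is at most $L+\omega n+(L+1)\Delta^{-1}\mathbb E\sum_{t<n}G_t$. Telescoping $v$ gives (5).

Let $\mathcal A$ be the $\sigma$-field of all arrivals, and take sums over the window $t\le i<t+n$. We have $Q_{t+n}\ge\sum(A_i-D_i)$. Applying (5) conditionally on $\mathcal A$ and on the past at time $t$ gives

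$$\Big(\sum A_i-n\lambda\Big)^+\le\mathbb E[Q_{t+n}\mid\mathcal A]+5L^2+(3L\omega+|\ell-\lambda|)n+\frac{6L^2}\Delta\mathbb E\Big[\sum G_i\,\Big|\,\mathcal A\Big].$$

The positive part is allowed because the right side is nonnegative. By the central limit theorem, the left side has mean at least $\sqrt n/C_A$. Take expectations, average over $t$ along the horizons that define $(x,y)$, and use Lemma 1. ∎

**Lemma 3.** *Let two rules have bias at most $L$, where $L\ge M+M_a$, and rates $\ell^+\ge\lambda+\gamma$ and $\ell^-\le\lambda-\gamma$, where $\gamma>0$. Fix $q\ge8L$. Use the first rule when $Q_t>q$ and the second otherwise. Put $\psi(y)=18L^2\gamma^{-2}e^{-\gamma y/(9L^2)}$. Then*

$$\mathbb P(Q_t>q+3L+y)\le\psi(y)\quad(y\ge0),\qquad\limsup_{t\to\infty}\mathbb EW_t\le M\psi(q/2).$$

*Proof:* Let $Z_t$ be the martingale with increments

$$(A_t-\lambda)-\big(D_t+v(b_{t+1})-v(b_t)-\ell\big),$$

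where $v$ and $\ell$ belong to the rule used in slot $t$. The increments are bounded by $3L$. By the Azuma–Hoeffding inequality, for either sign,

$$\sum_{j=1}^t\mathbb P\big(\pm(Z_t-Z_{t-j})\ge y+j\gamma\big)\le\sum_{j\ge1}e^{-(y+j\gamma)^2/(18L^2j)}\le\psi(y).$$

Suppose that $Q_t>q+3L+y$, and let the current stay above $q$ begin at time $t-j$. Then $Q_{t-j}\le q+M_a$. During the stay no service is wasted and a single function $v$ telescopes. Hence $Z_t-Z_{t-j}\ge y+j\gamma$, which proves the first bound.

Suppose that $Q_t<M$, and let the current stay at or below $q$ begin at time $t-j$. If $j<t$, then $Q_{t-j}>q-M$, so $Z_t-Z_{t-j}\le-(q-4L)-j\gamma\le-q/2-j\gamma$. If $j=t$, then $Z_t\le3L-t\gamma$, and the probability of this tends to zero. Finally, $W_t\le M\,\mathbf 1\{Q_t<M\}$. ∎

*Proof of Proposition 1:* Fix $\varepsilon<d/5$. Apply Lemma 3 to the rules in (R2), with $\gamma=\Delta^{d+\varepsilon}$ and $q=\Delta^{-d-4\varepsilon}$. Since $\gamma q/L^2\ge\Delta^{-\varepsilon}/4$, both $\psi(q/2)$ and $\int_{q/2}^\infty\psi$ vanish faster than any power of $\Delta$. The policy is $\Delta$-greedy, so $G_t\le\Delta\mathbf 1\{b_t\in N_\Delta\}$. Apply (R1) from time $t-L$ and use Lemma 1. For small $\Delta$ this gives

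$$\bar Q\le2\Delta^{-d-4\varepsilon},\qquad\bar c\le\eta\lambda-g+2\Delta^{1+d-\varepsilon}.\tag{7}$$

Lemma 1 also gives $c^\star\ge\eta\lambda-g$. Thus $c^\star=\eta\lambda-g$, and (7) yields the upper bound on $B(\delta)$.

Conversely, consider a limit point $(x,y)$ with $y\le c^\star+\delta$. In (6) take $\Delta=\delta^{1/(1+d)}$, $\ell=\ell^+$ and $n=\lceil\Delta^{-2d+6\varepsilon}\rceil$. The left side is of order $\Delta^{-d+3\varepsilon}$. The terms on the right other than $x$ are $O(\Delta^{-2\varepsilon}+\Delta^{-d+4\varepsilon})$, which is of smaller order. Hence, for small $\delta$,

$$x\ge\delta^{-(d-3\varepsilon)/(1+d)}/C.\tag{8}$$

Letting $\varepsilon\to0$ proves the first half of (1).

For the second half, take $\delta=\kappa^{-(1+d)/(1+2d)}$. The upper bound follows from (7). For the lower bound, the objective of a stable policy is at least $x+\kappa y$ with $y\ge c^\star$, and either $y>c^\star+\delta$ or (8) holds. ∎

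## IV. The Tradeoff at High Load

If the transmitter never idles, the belief has kernel $P_1$. Its stationary law $\nu$ is the *Blackwell measure*. It is supported on the attractor $\mathcal C$, the nonempty compact set with $\mathcal C=F_0(\mathcal C)\cup F_1(\mathcal C)$. The entropy rate of the feedback and the Lyapunov exponent are

$$H=\int H_2(\sigma)\,d\nu,\qquad\chi=-\int\sum_{y=0,1}\pi_y\log|F_y'|\,d\nu .$$

Lemma 4 in Appendix A shows that $\nu$ has no atoms and has a dimension $d\in(0,1]$. This means that $\nu([b-\Delta,b+\Delta])=\Delta^{d+o(1)}$ for $\nu$-almost every $b$.

Call the channel *separated* if $F_0(\mathcal C)\cap F_1(\mathcal C)=\emptyset$. By the same lemma, separated channels have $d=H/\chi$, and every channel with $\tau<1/2$ is separated.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that $c_{j_0}\sigma_{\min}\ge c_1\sigma_{\max}$ for some $2\le j_0\le M$. Consider loads $\lambda\in((j_0-1)\bar\sigma,M\bar\sigma)$.*

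*(a) For almost every such load, (1) holds with $d=\dim\nu$.*

*(b) If the channel is separated, then $B(\delta)=\delta^{-1+o(1)}$ for a dense set of such loads.*

*Proof:* **Step 1: the price.** Let $m_j$ be the image of the measure $\sigma\,d\nu$ under $b\mapsto c_j/\sigma(b)$. Put $m=\sum_{j=2}^Mm_j$ and $\Lambda(\eta)=\bar\sigma+m((0,\eta])$. The function $\Lambda$ is continuous and nondecreasing, and runs from $\bar\sigma$ to $M\bar\sigma$. It is the stationary throughput of the rule

$$u_\eta(b)=1+\#\{j\ge2:c_j\le\eta\sigma(b)\}.$$

Let $\Lambda(\eta)=\lambda$. Since $\lambda>(j_0-1)\bar\sigma$ and $\nu$ has no atoms, $\eta\sigma_{\max}>c_{j_0}$. Therefore $\eta\sigma_{\min}>c_1$.

**Step 2: the certificate.** Define

$$\Phi(b)=\max_{u\ge1}\{\eta u\sigma(b)-c(u)\},\qquad g=\int\Phi\,d\nu,\qquad h=\sum_{t\ge0}(P_1^t\Phi-g).$$

The series converges uniformly by Lemma 4(a). Thus $g+h=\Phi+P_1h$, and $h$ is convex by (2). Again by (2), $G(b,0)\ge\Phi(b)\ge\eta\sigma_{\min}-c_1>0$. For $u\ge1$,

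$$G(b,u)=\sum_{2\le j\le u}(c_j-\eta\sigma(b))^++\sum_{j>u}(\eta\sigma(b)-c_j)^+,\tag{9}$$

which vanishes at $u=u_\eta(b)$. So $(\eta,g,h)$ is a certificate. For small $\Delta$, a $\Delta$-greedy policy never idles, and

$$N_\Delta\subset\{b:|\eta\sigma(b)-c_j|\le\Delta\text{ for some }j\ge2\}.\tag{10}$$

**Step 3: mass on each side of a typical price.** Each $m_j$ has local dimension $d$ almost everywhere, because $\sigma$ is bounded above and below and $c_j/\sigma$ is bi-Lipschitz. So does $m$. Indeed, by differentiation of measures, the ratio of $m_j$ to $m$ on shrinking balls has a positive limit $m_j$-almost everywhere.

Let $X$ range over the grid intervals of length $\Delta=2^{-i}$. The points $\eta\in X$ with $m([\eta,\eta+\Delta])\le\Delta^\varepsilon m(3X)$ have $m$-measure at most $\Delta^\varepsilon m(3X)$. The sum over $X$ is $O(\Delta^\varepsilon)$, which is summable in $i$. The same holds for $[\eta-\Delta,\eta]$. By the Borel–Cantelli lemma and monotonicity in $\Delta$, $m$-almost every $\eta$ satisfies

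$$m([\eta,\eta+\Delta])=\Delta^{d+o(1)},\qquad m([\eta-\Delta,\eta])=\Delta^{d+o(1)}.\tag{11}$$

The map $\lambda\mapsto\min\{\eta:\Lambda(\eta)=\lambda\}$ carries Lebesgue measure on $(\bar\sigma,M\bar\sigma)$ to $m$. So for almost every load we may assume (11).

**Step 4: proof of (a).** By (10) and Lemma 4(a), every $\Delta$-greedy policy has

$$\mathbb P(b_L\in N_\Delta)\le C\,m([\eta-C\Delta,\eta+C\Delta])+C\vartheta^L$$

for $L=\lceil\Delta^{-\varepsilon}\rceil$ and small $\Delta$. With (11), this gives (R1).

For (R2), draw $\eta'$ in each slot uniformly between $\eta$ and $\eta\pm\Delta/M$, and play $u_{\eta'}(b)$. By (9), both rules are $\Delta$-greedy. The mean service of either rule is a function $f(b)\in[0,M]$ with Lipschitz constant $O(1/\Delta)$. Lemma 4(a) gives $|P_1^tf-\int f\,d\nu|\le\min(M,C\vartheta^t/\Delta)$. Summing over $t$ gives bias $O(\log(1/\Delta))$. The rates are $\mathbb E\Lambda(\eta')=\lambda\pm\Delta^{d+o(1)}$ by (11). Proposition 1 proves (a).

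**Step 5: proof of (b).** For a separated channel, $\mathcal C$ is a Cantor set. The prices $\eta$ with $c_j/\eta\notin\sigma(\mathcal C)$ for all $j$ are therefore dense. By continuity, so are their loads $\lambda=\Lambda(\eta)$. Fix such a load in the stated range.

Without idling, $b_t$ is within $C\tau^t$ of $\mathcal C$. The mean service of $u_\eta$ agrees near $\mathcal C$ with a Lipschitz function, so this rule has rate $\lambda$ and bounded bias. By (10), Lemma 2 applies with fixed $\Delta$ and $L$, and with $\omega=0$.

Now mix $u_\eta$, with probability $\xi$ in each slot, with the action $M$ or with the action $1$. The two resulting rules have uniformly bounded bias and expected gap $O(\xi)$. Their rates lie on opposite sides of $\lambda$, at distance at least $\xi/C$. Lemmas 1 and 3, with $q=C\xi^{-1}\log(1/\xi)$, give $c^\star=\eta\lambda-g$ and $B(\delta)=O(\delta^{-1}\log(1/\delta))$.

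Finally, (6) gives $\sqrt n/C_A\le B(\delta)+C+Cn\delta$. Taking $n$ to be a small multiple of $\delta^{-2}$ yields $B(\delta)\ge1/(C\delta)$ for small $\delta$. ∎

**Corollary 1.** *Every number in $(0,1/2)$ is the exponent $d/(1+d)$ of Theorem 1(a) for some channel with $M=2$. If $p,r$ are fixed and $\alpha_0=1-\alpha_1=\epsilon\to0$, this exponent is asymptotic to $H_s/\log(1/\epsilon)$, where $H_s$ is the entropy rate of $(s_t)$.*

*Proof:* Take $p=1-r$, $\rho\in(0,\frac12)$, $\alpha_0=\frac12-\xi$ and $\alpha_1=\frac12+\xi$, with $c_2/c_1$ large. Then $\tau=\rho<\frac12$, so $d=H/\chi$. This is continuous in $(\rho,\xi)$, because the unique stationary law $\nu$ varies weakly continuously. As $\xi\to0$, $\mathcal C$ shrinks to $\{\frac12\}$ and $d\to\log2/\log(1/\rho)$. By connectedness, $d$ takes every value in $(0,1)$.

In the second limit, $F_0(I)$ and $F_1(I)$ shrink to $p$ and $r$, so the channel is separated. Also $|H-H_s|\le H_2(\epsilon)$. Both $|F_y'|$ are of order $\epsilon$ on $I$, so $\chi=\log(1/\epsilon)+O(1)$. ∎

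## V. The Tradeoff under Backoff

For $\lambda<\bar\sigma$ the transmitter saves energy by idling, and the law of the belief depends on the policy.

**Assumption 3.** We have $p<r$ and

$$\frac{1-\alpha_1}{1-\alpha_0}<\frac{p(1-r)}{r(1-p)}.\tag{12}$$

In addition, either $M=1$ or $c_2\sigma(p)\ge c_1\sigma(r)$.

Condition (12) is equivalent to $U_0(r)<p$. For any $p<r$ and $\alpha_0$, it holds once losses in the good state are rare enough.

For $\theta\in[p,\mu)$, *rule $\theta$* sends one packet if $b\ge\theta$ and idles otherwise. By Lemmas 5 and 6 in Appendix B, the following limits under rule $\theta$ exist and are continuous in $\theta$:

$$\ell(\theta)=\lim_t\mathbb ED_t,\qquad H(\theta)=-\lim_t\mathbb E\log\pi_{a_t}(b_t),\qquad\chi(\theta)=-\lim_t\mathbb E\log F'_{a_t}(b_t).$$

Attempts have positive frequency, so $H(\theta)>0$. By (3), $\chi(\theta)\ge\log(1/\tau)>0$. Put $d(\theta)=H(\theta)/\chi(\theta)$.

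**Theorem 2.** *Let Assumptions 1–3 hold. For almost every $\lambda\in(0,\bar\sigma)$, some rule $\theta$ has rate $\lambda$ and average energy $c^\star$. For any such $\theta$, (1) holds with $d=d(\theta)$. In particular,*

$$B(\delta)=\delta^{-\frac{H(\theta)}{H(\theta)+\chi(\theta)}+o(1)}.$$

### A. Construction of the Certificate

We first restrict the actions to $\{0,1\}$. Write $\Gamma=\eta\sigma-c_1+P_1h-P_0h$ for the advantage of transmitting. The inferior action then has gap $|\Gamma|$.

**Proposition 2.** *Let Assumptions 1 and 3 hold, with $0\le\alpha_0<\alpha_1\le1$.*

*(a) Every $\eta\ge0$ has a certificate $(\eta,g(\eta),h)$ with $h$ convex and Lipschitz, and $g$ is convex in $\eta$. If $g(\eta)>0$, some rule $\theta\in[p,\mu)$ has zero gap, and $|\Gamma(b)|\ge|b-\theta|/C$ on $I$.*

*(b) Every $\lambda\in(0,\bar\sigma)$ is a subgradient of $g$ at some $\eta$ with $g(\eta)>0$.*

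*(c) Under Assumption 2, the threshold at this $\eta$ satisfies $\ell(\theta)=\lambda$, $\theta>p$ and $|\Gamma(b)|\le C|b-\theta|$. The certificate remains valid when the actions $u\ge2$ are restored, and their gaps are bounded away from zero.*

*Proof:* (a) Put $S=\eta(\alpha_1-\alpha_0)/(1-\rho)$. Let $V$ be convex on $[0,1]$ with slopes in $[0,S]$. Then $P_0V$ has slopes in $[0,\rho S]$. So does $P_1V$, since it is convex, dominates $P_0V$, and equals it at $0$ and $1$. Hence the discounted Bellman operator

$$V\mapsto\max\{\beta P_0V,\ \eta\sigma-c_1+\beta P_1V\}$$

preserves this class. Let $\beta\uparrow1$ and apply the Arzelà–Ascoli theorem to its normalized fixed points. This yields a certificate with $h$ in the class. By (4), $g(\eta)$ is the largest long-run average of $\eta D_t-c(u_t)$. So $g$ is convex, vanishes on $[0,c_1/\sigma(r)]$, and is at least $\eta\bar\sigma-c_1$.

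Let $\eta\ge c_1/\sigma(r)$. Define $\mathcal Lf(b)=f(b)+(1-b)f'(b)$, the value at $1$ of the tangent at $b$. For $V=P_0h$, the function $\mathcal LV$ is nondecreasing, with total increase at most $\rho S$. Differentiating $P_1h=\sum_y\pi_y\,V\circ U_y$ gives, almost everywhere,

$$\mathcal LP_1h(b)=\alpha_1\,\mathcal LV(U_1b)+(1-\alpha_1)\,\mathcal LV(U_0b).$$

Since $U_1b\ge b$ and $c_1\le\eta\sigma(r)$,

$$\mathcal L\Gamma\ge\eta\alpha_1-c_1-(1-\alpha_1)\rho S\ge\eta(\alpha_1-\alpha_0)\Big[1-r-\frac{(1-\alpha_1)\rho}{1-\rho}\Big].$$

The bracket is positive by (12), because $p\le1-\rho$ and $r(1-p)\ge\rho$. Now $(\Gamma/(1-b))'=\mathcal L\Gamma/(1-b)^2$. Hence $\Gamma(b)/(1-b)$ increases on $I$ with slope bounded away from zero.

The optimality equation at the fixed point $\mu$ of $\mathcal T$ reads $g=\Gamma(\mu)^+$. If $g>0$, then $\theta=\min\{b\in I:\Gamma(b)\ge0\}$ is less than $\mu$ and has the stated properties.

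(b) The function $\eta\lambda-g(\eta)$ attains its maximum at some $\eta\ge c_1/\sigma(r)$, where $\lambda$ is a subgradient of $g$. Suppose that a number $\ell$ has the following property: for every $\xi>0$ there is $C_\xi$ such that all policies and all $n$ satisfy

$$\Big|\mathbb E\sum_{t<n}D_t-n\ell\Big|\le\xi n+C_\xi\Big(1+\mathbb E\sum_{t<n}G_t\Big).\tag{13}$$

Then $\ell=\lambda$. Indeed, for $|\eta'-\eta|\le1/C_\xi$, (4) and (13) give $g(\eta')\le g(\eta)+(\eta'-\eta)\ell+\xi|\eta'-\eta|$. This forces $|\lambda-\ell|\le\xi$.

Suppose that $g(\eta)=0$. Then $\Gamma<0$ on $[p,\mu)$. After a NACK the belief is below $\mathcal T(p)$. If the next attempt comes within $j$ slots, it is made at a belief at most $\mathcal T^j(p)<\mu$, so its gap is at least some $\gamma_j>0$. The number of NACKs in $n$ slots is therefore at most $1+n/j+\sum_{t<n}G_t/\gamma_j$. The expected number of ACKs is at most $\sigma(r)/(1-\sigma(r))$ times the expected number of NACKs. So (13) holds with $\ell=0$, contradicting $\lambda>0$.

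(c) By (a), $N_\Delta$ lies in $J=I\cap[\theta-C\Delta,\theta+C\Delta]$, and $\Delta$-greedy policies agree with rule $\theta$ outside $J$. By Lemmas 5 and 6, Lemma 2 applies to rule $\theta$ with $L=O(\log(1/\Delta))$ and $\omega=O(\Delta^{1/C})$. Since $L\omega\to0$, (13) holds with $\ell=\ell(\theta)$. Thus $\ell(\theta)=\lambda$.

Since $\ell(p)=\bar\sigma>\lambda$, we have $\theta>p$. Hence $\Gamma(\theta)=0$, and the Lipschitz property gives the upper bound on $|\Gamma|$. Also $\Gamma(p)<0$, so (2) gives $\eta\sigma(p)<c_1$. If $M\ge2$, Assumption 3 then gives $\eta\sigma(r)<c_2$. For $u\ge2$ we conclude that $G(b,u)\ge G(b,1)+c_2-\eta\sigma(r)$. ∎

### B. Proof of Theorem 2

For each $\lambda$, fix a certificate and a threshold $\theta(\lambda)$ from Proposition 2. We show that, for almost every $\lambda$, the certificate has order $d(\theta(\lambda))$.

Fix $\varepsilon>0$. Cover $(p,\mu)$ by the interiors of countably many intervals $J$ supplied by Lemma 7. By continuity, we may choose them so that $|d(\theta)-d(\theta_0)|\le\varepsilon$ on the interval belonging to $\theta_0$. Fix one such $J$.

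For $\Delta=2^{-i}$, consider the closed grid intervals $X$ of length $\Delta$ with $3X\subset J$. Let $w(X)$ be the word that Lemma 6 assigns to $3X$. Put $\Pi(X)=\bar\pi_{w(X)}$, or $\Pi(X)=0$ if there is no such word. By Lemmas 5 and 6, the image $\ell(X)$ is an interval of length at most $C\Pi(X)$.

Call $X$ *good* if $w(X)$ exists and satisfies (17), and *bad* otherwise. A given word belongs to only $O(1)$ intervals $X$, because $3X$ meets $F_w(I)$ and $R_w\le C\Delta$. By (3), its length $n$ satisfies $n\ge\log(1/\Delta)/C$ and $\tau^{-n}\le C/\Delta$. Summing the bounds of Lemma 7 over these lengths gives

$$\sum_{X\text{ bad}}\Pi(X)=O(\Delta^{1/C}),\qquad\sum_X\Pi(X)=O(\Delta^{-\varepsilon}).$$

Let $E_\Delta$ consist of the sets $\ell(X)$ for bad $X$, together with all points within $\Delta^{2\varepsilon}\Pi(X)$ of an endpoint of $\ell(X)$ for good $X$. Its Lebesgue measure is $O(\Delta^{1/C}+\Delta^\varepsilon)$, which is summable in $i$. So almost every $\lambda$ lies in only finitely many $E_\Delta$.

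Take such a $\lambda$ with $\theta=\theta(\lambda)$ in the interior of $J$, and put $d=d(\theta)$. For small $\Delta$, let $X$ contain $\theta$. Since $\lambda=\ell(\theta)\in\ell(X)$, the interval $X$ is good. Let $\theta^+$ and $\theta^-$ maximize and minimize $\ell$ on $X$. Then

$$\frac{\Delta^{d+2\varepsilon}}C\le\Pi(X)\le C\Delta^{d-2\varepsilon},\qquad\Delta^{2\varepsilon}\Pi(X)\le\pm(\ell(\theta^\pm)-\lambda)\le C\Pi(X).$$

By Proposition 2(c), the rules $\theta^\pm$ are $C\Delta$-greedy. By Lemma 5, their bias is bounded uniformly in $\Delta$.

By Proposition 2(a) and (c), $N_{\Delta/C}\subset3X$, and every $(\Delta/C)$-greedy policy agrees with rule $\theta$ outside $J$. For these policies, Lemma 6 gives $\mathbb P(b_t\in N_{\Delta/C})\le\Pi(X)$ for all $t\ge C\log(1/\Delta)$.

Every small scale is within a constant factor of a dyadic one. So (R1) and (R2) hold with any number at least $5\varepsilon$ in place of $\varepsilon$. Letting $\varepsilon\to0$ along a sequence shows that the certificate has order $d$ for almost every $\lambda$. Proposition 1 gives (1) and $c^\star=\eta\lambda-g$. By (4), this is the average energy of rule $\theta$.

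Finally, suppose that rule $\theta'$ has the same rate and energy. By (4), its average gap is zero. By Proposition 2(a) and Lemma 6, its belief then lies between $\theta$ and $\theta'$ with frequency zero. Lemma 5 gives $d(\theta')=d(\theta)$. ∎

### C. Consequences

**Corollary 2.** *Under Assumptions 1–3, (1) holds with $d=H/\chi$ for almost every $\lambda\in(0,M\bar\sigma)$. Here $H$ and $\chi$ are those of Theorem 2 when $\lambda<\bar\sigma$, and those of Section IV when $\lambda>\bar\sigma$.*

*Proof:* Since $U_0(r)<p<U_1(p)$, the channel is separated. Use Theorem 2, and Theorem 1 with $j_0=2$ if $M\ge2$. ∎

For example, the actor–critic experiments in [1] use $p=0.4$, $r=0.9$ and $c(u)=e^u-1$. Here $c_2/c_1=e>r/p\ge\sigma(r)/\sigma(p)$. So Corollary 2 applies, for every $M$, whenever Assumption 2 holds and $(1-\alpha_1)/(1-\alpha_0)<2/27$.

The error-free channel behaves differently.

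**Proposition 3.** *Let Assumption 1 hold with $p<r$ and $M=1$, and let $\alpha_0=0$, $\alpha_1=1$. Then $B(\delta)=O(\log(1/\delta))$ for all but countably many $\lambda\in(0,\mu)$.*

*Proof:* After the first attempt, the belief lies in $\mathcal B=\{r\}\cup\{\mathcal T^j(p):j\ge0\}$. On $\mathcal B$, every rule $\theta<\mu$ coincides with a rule $\mathcal T^k(p)$. From any start, that rule is at belief $r$ at time $k+1$ with probability at least $p^{k+1}$. By Doeblin's condition it has bounded bias, a rate $\ell_k$, and an average energy $e_k$. It idles for $k$ slots after each NACK, so $\ell_k\to0$.

Let $\lambda\notin\{\ell_k:k\ge0\}$, and take $\eta$ from Proposition 2(b). For $\eta'$ near $\eta$, Proposition 2(a) gives $g(\eta')=\max_k(\eta'\ell_k-e_k)>0$. Only finitely many $k$ compete in this maximum. So two of these rules attain $g(\eta)$ and have rates strictly on opposite sides of $\lambda$.

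By (4), each of the two has zero gap at its recurrent beliefs. Since $\Gamma(b)/(1-b)$ is increasing, each has zero gap on all of $\mathcal B$. Lemmas 1 and 3, with fixed $\gamma$ and $L$, give $\bar Q\le q+C$ and $\bar c\le\eta\lambda-g+Ce^{-q/C}$. Hence $c^\star=\eta\lambda-g$, and the claim follows. ∎

## VI. Conclusion

In the two regimes studied here, the delay cost of saving energy over a hidden Gilbert–Elliott channel is set by the fine structure of the belief process. For separated channels the typical exponent is $H/(H+\chi)$, which compares how fast feedback produces information with how fast the belief forgets it. The results hold at almost every load and identify the exponent but not the subpolynomial factors. Backoff without Assumption 3, in particular under negative correlation, remains open.

## References

[1] M. Dutta, G. Saha, R. Singh, and N. B. Shroff, "Delay-optimal transmission scheduling policies for time-correlated fading channels," arXiv:2511.18048, 2025.

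[2] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[3] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[4] Vineeth B. S. and U. Mukherji, "On the tradeoff of average delay and average power for fading point-to-point links with monotone policies," arXiv:1309.5686, 2013.

[5] E. N. Gilbert, "Capacity of a burst-noise channel," *Bell Syst. Tech. J.*, vol. 39, 1960.

[6] E. O. Elliott, "Estimates of error rates for codes on burst-noise channels," *Bell Syst. Tech. J.*, vol. 42, 1963.

[7] X. Zhao, W. Chen, J. Lee, and N. B. Shroff, "Delay-optimal and energy-efficient communications with Markovian arrivals," arXiv:1908.11797, 2019.

[8] L. A. Johnston and V. Krishnamurthy, "Opportunistic file transfer over a fading channel: A POMDP search theory formulation with optimal threshold policies," *IEEE Trans. Wireless Commun.*, vol. 5, 2006.

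[9] K. Liu and Q. Zhao, "Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[10] K. Liu, Q. Zhao, and B. Krishnamachari, "Dynamic multichannel access with imperfect channel state detection," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[11] X. Wang, S. Gan, Y. Huang, X. Zhao, C. Xu, and X. Chen, "Partially observable restless bandits for age-optimal scheduling over Markov channels," arXiv:2605.21016, 2026.

[12] D. Blackwell, "The entropy of functions of finite-state Markov chains," in *Trans. First Prague Conf. Information Theory*, 1957.

[13] B. Bárány, M. Pollicott, and K. Simon, "Stationary measures for projective transformations: The Blackwell and Furstenberg measures," *J. Stat. Phys.*, vol. 148, 2012.

[14] B. Bárány, K. Simon, B. Solomyak, and A. Śpiewak, "Typical absolute continuity for classes of dynamically defined measures," arXiv:2107.03692, 2021.

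[15] D.-J. Feng and H. Hu, "Dimension theory of iterated function systems," *Comm. Pure Appl. Math.*, vol. 62, 2009; arXiv:1002.2036.

[16] E. Mammen and A. B. Tsybakov, "Smooth discrimination analysis," *Ann. Statist.*, vol. 27, 1999.

[17] O. Besbes, Y. Kanoria, and A. Kumar, "Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances," *Oper. Res.*, vol. 73, 2025.

[18] A. Lasota and J. A. Yorke, "On the existence of invariant measures for piecewise monotonic transformations," *Trans. Amer. Math. Soc.*, vol. 186, 1973.

[19] C. Liverani, B. Saussol, and S. Vaienti, "Conformal measure and decay of correlation for covering weighted systems," *Ergodic Theory Dynam. Systems*, vol. 18, 1998.

## Appendix A: Auxiliary Results for Section IV

We use the following result [15, Theorems 2.2 and 2.8]. Consider finitely many contracting $C^1$ diffeomorphisms of an interval into itself, and an ergodic shift-invariant law on their index sequences, with entropy $H$ and Lyapunov exponent $\chi$. The image of this law on the attractor has an almost everywhere constant local dimension $d\le H/\chi$. Equality holds if the coding map is injective.

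**Lemma 4.** *(a) Without idling, from any initial belief, $b_t$ can be coupled with a variable $\hat b$ of law $\nu$ so that $\mathbb P(|b_t-\hat b|>C\vartheta^t)\le C\vartheta^t$.*

*(b) The measure $\nu$ has no atoms and has a dimension $d\in(0,1]$. For a separated channel, $d=H/\chi$. If $\tau<1/2$, the channel is separated.*

*Proof:* Take a two-sided stationary version of the channel. By (3), $\hat b_t=\lim_nF_{Y_{t-n}\cdots Y_{t-1}}(\mu)$ exists. It equals $\mathbb P(s_t=1\mid Y_i,\ i<t)$, and its law is $\nu$.

(a) Couple the given channel with the stationary one so that states and outcomes agree from time $\lfloor t/2\rfloor$ onward, except with probability $|\rho|^{\lfloor t/2\rfloor}$. Then apply (3). This also shows that the stationary law is unique.

(b) Apply the quoted result in the log-odds coordinate to the ergodic sequence $(Y_{-1},Y_{-2},\dots)$. This gives the existence of $d\le1$, and $d=H/\chi$ under separation.

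To prove $d>0$, let $\nu_i$ be the law of $\hat b_0$ given $s_0=i$. Let $\varphi(\Delta)$ be the supremum of $\nu_i(X)$ over $i$ and intervals $X$ of length $\Delta$. The maps $F_0$ and $F_1$ have different fixed points, so $F_0^n(I)$ and $F_1^n(I)$ are disjoint for some $n$.

Given $s_{-n},\dots,s_0$, the word $Y_{-n}\cdots Y_{-1}$ is independent of $\hat b_{-n}$, which has law $\nu_{s_{-n}}$. Each word has conditional probability at least $\xi=\min(\alpha_0,1-\alpha_1)^n$. A short interval misses one of $F_0^n(I)$ and $F_1^n(I)$, and its preimage under any word of length $n$ has length at most $C\Delta$. So $\varphi(\Delta)\le(1-\xi)\varphi(C\Delta)$ for small $\Delta$. Iterating bounds $\varphi$ by a positive power of $\Delta$. Hence $\nu$ has no atoms and $d>0$.

Finally, in the log-odds coordinate, $\operatorname{diam}\mathcal C\le\tau(\operatorname{diam}\mathcal C+z_1-z_0)$. If $\tau<1/2$, then $\operatorname{diam}\mathcal C<z_1-z_0$. So $\mathcal C+z_0$ and $\mathcal C+z_1$ are disjoint, as are their images under $\phi$. ∎

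## Appendix B: Auxiliary Results for Section V

Assumptions 1–3 hold throughout, so all the maps $F_a$ are increasing. Fix $\bar\theta<\mu$ and consider thresholds in $[p,\bar\theta]$. Constants may depend on $\bar\theta$. Choose $k$ with $\mathcal T^{k-1}(p)>\bar\theta$, and put $\hat\alpha=\max(\alpha_1,1-\alpha_0)<1$.

Let $J\subset[p,\bar\theta]$ be a closed interval of length at most $\frac12\min_I(U_1(b)-b)$. A *$J$-trajectory* is a sequence $b_{i+1}=F_{a_i}(b_i)$ in $I$ that idles only when $b_i\le\max J$ and attempts only when $b_i\ge\min J$. Its sequence of symbols is a *$J$-word*.

Any $k$ consecutive symbols of a $J$-word include an attempt. So a $J$-word of length $n$ satisfies

$$\bar\pi_w\le\hat\alpha^{\lfloor n/k\rfloor}.\tag{14}$$

By (12) and the bound on the length of $J$,

$$F_0(I),\quad\mathcal T([p,\max J]),\quad F_1([\min J,r])\quad\text{are at mutual distance at least }1/C.\tag{15}$$

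Thus the endpoint and length of a $J$-trajectory determine its whole word.

**Lemma 5.** *Let $K_\theta$ be the belief kernel of rule $\theta$. For every $f$ of bounded variation there is a constant $\nu_\theta(f)$ such that*

$$\sup_I|K_\theta^nf-\nu_\theta(f)|\le C\vartheta^n\operatorname{Var}f,$$

*uniformly in $\theta\in[p,\bar\theta]$. Consequently, these rules have uniformly bounded bias. If $X$ is the closed interval between $\theta$ and $\theta'$, the values of each of $\ell$, $H$ and $\chi$ at $\theta$ and $\theta'$ differ by at most $C\nu_{\theta'}(\mathbf 1_X)$.*

*Proof:* For a word $w$ of length $k$, let $I_w$ be the interval of initial beliefs from which rule $\theta$ can produce $w$. Then

$$K_\theta^kf=\sum_w\mathbf 1_{I_w}\,\pi_w\,f\circ F_w .$$

The intervals $F_w(I_w)$ are disjoint by (15), and $\pi_w\le\hat\alpha$ on $I_w$. Subtract $\inf f$ from $f$ and bound the variation term by term. This gives $\operatorname{Var}K_\theta^kf\le\hat\alpha\operatorname{Var}f+C\operatorname{osc}f$. Since $K_\theta$ does not increase oscillation, there is $A\ge1$ with

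$$\operatorname{Var}K_\theta^{jk}f\le\hat\alpha^j\operatorname{Var}f+\tfrac A2\operatorname{osc}f\qquad(j\ge1).\tag{16}$$

The unique fixed point of $F_1$ exceeds $\mu$. So $x_j=F_1^j(\mu)$ is strictly increasing, and $F_1^{k'}(p)>\mu$ for some $k'$. Put $k''=k+k'$ and $N=\lceil2A\rceil$. Fix a multiple $n$ of $k$ with $n\ge k+Nk''$.

For $1\le i\le N$, consider the event that all attempts before time $t=n-ik''$ fail and all attempts in $[t,n)$ succeed. From any start it has probability at least $\xi=\min(\alpha_0,1-\alpha_1)^n$. On this event $b_t<\mu$. The rule then idles for fewer than $k$ slots and transmits in every later slot. Hence

$$x_{(i-1)k''}<F_1^{ik''-k}(p)\le b_n\le x_{ik''}.$$

So each of $N$ fixed disjoint intervals is reached at time $n$ with probability at least $\xi$, from every start.

Suppose that $\operatorname{osc}f\le1$ and $\operatorname{Var}f\le A$. On one of these intervals $f$ oscillates by at most $1/2$. Therefore $\operatorname{osc}K_\theta^nf\le1-\xi/2$. By (16), a sufficiently high fixed power of $K_\theta$ contracts the seminorm $\max(\operatorname{osc}f,\operatorname{Var}f/A)$ by the factor $1-\xi/2$. The intervals $[\inf K_\theta^jf,\sup K_\theta^jf]$ are nested, so the first claim follows.

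The function $v=\sum_{j\ge0}(K_\theta^jf-\nu_\theta(f))$ is bounded by $C\operatorname{Var}f$ and solves the Poisson equation $\nu_\theta(f)+v=f+K_\theta v$. Take $f$ to be the conditional mean, under rule $\theta$, of $D_t$, of $-\log\pi_{a_t}(b_t)$, or of $-\log F'_{a_t}(b_t)$. These functions have uniformly bounded variation, and the first gives the bias bound. For the last claim, average the Poisson equation along a trajectory of rule $\theta'$. The two rules agree outside $X$, and each visit to $X$ contributes a bounded error. ∎

**Lemma 6.** *Let $\Delta$ be small, let $X$ be an interval of length at most $3\Delta$, and put $n_\Delta=\lceil C\log(1/\Delta)\rceil$ with $C$ large. If some $J$-trajectory of length at least $n_\Delta$ ends in $X$, then all such trajectories end with a common $J$-word $w$ satisfying $\Delta/C\le R_w\le C\Delta$. Every policy that generates $J$-trajectories then has*

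$$\mathbb P(b_t\in X)\le\bar\pi_w\le C\Delta^{1/C}\qquad(t\ge n_\Delta).$$

*If no such trajectory exists, this probability is zero. In particular, $\ell$, $H$ and $\chi$ are continuous.*

*Proof:* Let $w'$ be the longest common suffix of the words of two such trajectories. If it is a proper suffix of both, then (15) shows that their beliefs at the start of $w'$ differ by at least $1/C$. By (3), $R_{w'}\le C_1\Delta$ for a fixed $C_1$. Otherwise $w'$ has length at least $n_\Delta$, and the same bound follows from (3).

So the shortest suffix $w$ with $R_w\le C_1\Delta$ is the same for all these trajectories. Minimality and (3) give $R_w\ge\Delta/C$. Hence $w$ has length at least $\log(1/\Delta)/C$, and (14) bounds $\bar\pi_w$. Given any past, the next symbols spell $w$ with probability at most $\bar\pi_w$.

For continuity, take $J=X$ to be the interval between two nearby thresholds and apply Lemma 5. ∎

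**Lemma 7.** *Let $\theta_0\in(p,\bar\theta)$ and $\varepsilon>0$. There is an interval $J$, containing $\theta_0$ in its interior, such that the following hold for all large $n$. The sum of $\bar\pi_w$ over all $J$-words of length $n$ is at most $\tau^{-\varepsilon n}$. The sum over those that violate*

$$R_w^{\,d(\theta_0)+\varepsilon}\le\bar\pi_w\le R_w^{\,d(\theta_0)-\varepsilon}\tag{17}$$

*is at most $e^{-n/C}$.*

*Proof:* Call $\bar\pi_w$ the weight of $w$. Weights are submultiplicative under concatenation. Call a word of length $n$ *$\xi$-typical* if

$$|\log\bar\pi_w+nH(\theta_0)|\le\xi n\quad\text{and}\quad|\log R_w+n\chi(\theta_0)|\le\xi n.$$

**Step 1: a fixed initial belief.** The words of length $n$ that rule $\theta_0$ can produce from $b$ satisfy $\sum_w\pi_w(b)=1$. By (3), their total weight is bounded. By the Poisson equations in Lemma 5, each of $\log\pi_w(b)+nH(\theta_0)$ and $\log F_w'(b)+n\chi(\theta_0)$ is a martingale with bounded increments plus a bounded term. So, for each $\xi>0$, the atypical words among these have total weight $o(1)$.

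**Step 2: all $\{\theta_0\}$-words.** Let $w$ be a $\{\theta_0\}$-word of length $n$. Its admissible initial beliefs form a closed interval. Follow the trajectory from the left endpoint. If it avoids $\theta_0$ at times $0,\dots,n-1$, that endpoint must be $p$, and rule $\theta_0$ can produce $w$ from $p$.

Otherwise, let $j<n$ be the last time at which it visits $\theta_0$, and write $w=w'aw''$ with $w'$ of length $j$. By (15), $w'$ is determined by $j$. By (14), its weight is at most $\hat\alpha^{\lfloor j/k\rfloor}$. Rule $\theta_0$ can produce $w''$ from $F_a(\theta_0)$.

Sum over $j$ and the three values of $a$. By Step 1, the $\{\theta_0\}$-words of length $n$ have total weight at most a constant $C_2\ge1$. For fixed $j$, the prefix $w'a$ changes $\log\bar\pi_w$ and $\log R_w$ by bounded amounts. By Step 1 and dominated convergence in $j$, the total weight $\omega_n$ of the words that are not $\xi$-typical tends to zero.

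**Step 3: a neighbourhood of $\theta_0$.** Fix a small $\xi$. Choose $N\ge1/\xi$ so large that $C_2\le\tau^{-\varepsilon N/2}$ and $2C_2\omega_N^\xi\le\frac12$. The conditions defining trajectories are closed, and $I$ is compact. So for a sufficiently small interval $J$ around $\theta_0$, every $J$-word of length $N$ is a $\{\theta_0\}$-word.

Cut a $J$-word of length $n$ into $i=\lfloor n/N\rfloor$ blocks of length $N$ and a remainder. The total weight of all such words is at most $3^NC_2^i$, which proves the first bound. The words with at least $\xi i$ atypical blocks have total weight at most

$$3^N(2C_2\omega_N^\xi)^i\le3^N2^{-i}.$$

Consider any other word. By (3), $\log\bar\pi_w$ and $\log R_w$ differ from the corresponding sums over blocks by $O(i+N)$. Each atypical block contributes $O(N)$. So for large $n$ the word is $C\xi$-typical, with $C$ independent of $\xi$. If $\xi$ was chosen small enough, this implies (17). ∎
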